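# WEAK DECODERS SUFFICE FOR AGNOSTIC POLICY AND EQUILIBRIUM LEARNING UNDER COMMON EMISSIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Guarantees for Block MDPs and Block games usually assume that the decoder class contains the true decoder. We show that a weak decoder is enough. Consider a process with $S$ latent states, $J$ joint actions, horizon $H$, and common emissions. Suppose that at each stage an unknown member of a finite class $\Phi$ mislabels each latent state with probability at most $\eta<1/2$. Then all policies in any finite class $\Omega$, with known payoffs, can be evaluated to accuracy $\varepsilon$ from
$$\widetilde O\big(\mathrm{poly}(S,J,H,(1-2\eta)^{-1})\log(|\Phi||\Omega|)/\varepsilon^2\big)$$
episodes. The policies may depend arbitrarily on the raw observation history. No emission model, value class, cover, or reset access is needed, although the algorithm is not computationally efficient. In zero-sum Block games this gives Nash gap $4H^2\eta+\varepsilon$ against all deviations, so neither the state count nor the action count multiplies the decoding error. Given a policy cover and $\eta\le1/4$, linear programming attains the same gap in time polynomial in $|\Phi|$ and the other parameters. For learners given only $\Phi$ and episodes, the threshold $1/2$ is sharp, and so is the order $H^2\eta$ when $\eta\le1/H$.

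## 1 INTRODUCTION

A decoder that labels almost every observation correctly can still ruin the policy fitted with it. Suppose a root action selects one of $S$ latent states. In state 1, action 1 always succeeds and action 2 fails. Elsewhere, action 1 fails and action 2 succeeds half the time. The only candidate decoder is exact on state 1, but it gives every other state label 1 with probability $\eta=3/(S-1)$. With uniform roll-ins, least squares values the two actions at label 1 at $1/4$ and $3/8$. The fitted policy earns at most $1/2$, while another policy using the same decoder earns 1.

Our starting point is the calibration method of Anonymous (2026). It imposes coverage constraints on the events of every candidate decoder and never identifies the true one. Its guarantee requires the true decoder to be a candidate, and its authors list misspecified decoders as a limitation. In the example, their population program gives the useful root action weight zero. We ask how poor the decoder class may be before learning becomes intractable.

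The first obstacle is bias. Positive weights on imperfect events cannot isolate a latent state. Signed weights can, provided that some candidate has an invertible confusion matrix. The learner knows neither that candidate nor its matrix. It can nevertheless impose moment equations on all candidate events, and these equations remain valid under the unknown signed combination.

The second obstacle is memory. When labels are noisy, good policies combine evidence across time. The values of such policies depend on the whole history, and we have no class for them or for the emissions. We therefore build candidate models from observed samples and test them on histories spliced from different episodes. There are exponentially many tests, but only their logarithm enters the sample size.

The paper has three contributions:

- **Agnostic evaluation from a weak decoder.** Any finite class of history-dependent policies can be evaluated uniformly with polynomially many episodes (Theorem 2). Emissions may overlap. The learner can thus match the best policy in the class, or find an equilibrium among given classes, with no loss from decoding error.
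- **Nash guarantees without amplification.** In zero-sum Block games, per-state error $\eta<1/2$ costs at most $4H^2\eta$ against unrestricted deviations (Corollary 4). With a supplied cover and $\eta\le1/4$, linear programs over the candidate events achieve this bound (Theorem 5).
- **Sharpness.** At $\eta=1/2$ agnostic learning needs exponentially many episodes, even when the average decoding error is small. A loss of order $H^2\eta$ is unavoidable for $\eta\le1/H$ (Proposition 6).

## 2 SETTING: COMMON EMISSIONS AND WEAK DECODERS

**Process and policies.** An episode starts at a hidden state $z_1\sim d_1$ in $[S]$. At stage $h\in[H]$ the learner sees $x_h\sim O_h(\cdot\mid z_h)$ in a standard Borel space and chooses a joint action $j_h\in[J]$. The next state is $z_{h+1}\sim T_h(\cdot\mid z_h,j_h)$. Emissions are *common*: given $z_h$, the observation is independent of the past. The laws $d_1,T,O$ are unknown. We set $z_{H+1}=1$ and write $O_h(f\mid z)$ for the mean of $f$ under $O_h(\cdot\mid z)$.

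A policy $\omega(j\mid\tau,x)$ may depend on the prefix $\tau=(x_t,j_t)_{t<h}$ and the current observation. Its latent occupancy is $d_h^\omega$. Each member of a finite class $\Omega$ has a known payoff $R_\omega\in[0,1]$, a function of the observed trajectory, and value $V(\omega)=\mathbb E_\omega R_\omega$. Policies and payoffs can be evaluated on any observation sequence.

**Weak decoding.** The learner has a finite class $\Phi$ of maps from observations to $[S]$. We call $\Phi$ *$\kappa$-weak* if, for each $h$, some $\phi_h^\circ\in\Phi$ has an invertible confusion matrix
$$C_h(z,y)=O_h(\{\phi_h^\circ=y\}\mid z)\quad\text{with}\quad\|C_h^{-1}\|_\infty\le\kappa .$$
Here $\|\cdot\|_\infty$ is the largest absolute row sum, so necessarily $\kappa\ge1$. The learner knows $S$ and $\kappa$, but not $\phi_h^\circ$ or $C_h$.

We call $\Phi$ *$\eta$-accurate* if one can choose $C_h(z,z)\ge1-\eta$ for all $h,z$. Then $\|I-C_h\|_\infty\le2\eta$. For $\eta<1/2$, the class is therefore $\kappa$-weak with $\kappa=1/(1-2\eta)$.

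**Block games.** In a zero-sum Block game the emission supports are disjoint, $j=(a,b)$, and the rewards $r_h(x,a,b)\in[0,1]$ are known. The true decoder need not belong to $\Phi$. With $V^{\pi,\nu}$ the expected total reward, define
$$\mathrm{Gap}(\pi,\nu)=\sup_{\pi'}V^{\pi',\nu}-\inf_{\nu'}V^{\pi,\nu'}.$$
The deviations are unrestricted and may use the true decoder.

## 3 AGNOSTIC EVALUATION FROM A WEAK DECODER

### 3.1 SIGNED CANDIDATE EVENTS ISOLATE LATENT TRANSITIONS

Let $\Psi$ be a finite policy library with average occupancy $\mu_h$. A *stage-$h$ window* follows a uniformly chosen member until $x_{h-1}$ is seen. It then plays uniform joint actions at stages $h-1$ and $h$, and records $(x_{h-1},j_{h-1},x_h,j_h,x_{h+1})$. Entries outside $[H]$ are omitted. Write $\mathbb E_h$ for expectation over such a window.

The *instruments* at stage $h\ge2$ are the indicators
$$w=\mathbf 1\{\phi(x_{h-1})=y,\ j_{h-1}=j\},\qquad \phi\in\Phi,\ y\in[S],\ j\in[J].$$
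At stage 1 the only instrument is $w=1$.

**Lemma 1 (Transfer to latent transitions).** *Let $\Phi$ be $\kappa$-weak and $h\ge2$. Suppose $\Delta:[S]\to\mathbb R$ satisfies $|\mathbb E_h[w\Delta(z_h)]|\le\alpha$ for every instrument. Then, for all $z,j$,*
$$\mu_{h-1}(z)\,\Big|\sum_{z'}T_{h-1}(z'\mid z,j)\Delta(z')\Big|\le JS\kappa\alpha .$$

*Proof.* Put $\lambda_t^\circ(x,s)=C_t^{-1}(\phi_t^\circ(x),s)$. This is an unbiased decoder:
$$O_t(\lambda_t^\circ(\cdot,s)\mid z)=\mathbf 1\{s=z\}.\tag{1}$$
In a window, $x_{h-1}$ is independent of $(j_{h-1},z_h)$ given $z_{h-1}$. Hence
$$\mathbb E_h\big[\lambda_{h-1}^\circ(x_{h-1},z)\mathbf 1\{j_{h-1}=j\}\Delta(z_h)\big]=\frac{\mu_{h-1}(z)}J\sum_{z'}T_{h-1}(z'\mid z,j)\Delta(z').$$
The left side combines $S$ instrument moments with coefficients of magnitude at most $\kappa$. ∎

### 3.2 MODELS BUILT FROM OBSERVED SAMPLES

For each stage, draw $2n$ fresh windows. From the first $n$, keep only $x_h$. These observations, together with a new symbol $\bot$, form the *pool* $X_h$. The remaining windows define an empirical mean $\widehat{\mathbb E}_h$.

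The symbol $\bot$ stands for an observation that the pool may have missed. Every policy plays action 1 once $\bot$ has appeared. Extend each payoff in two ways: on trajectories containing $\bot$, set $R_\omega^+=2$ and $R_\omega^-=-1$.

**Tests.** A *pool prefix* is a sequence $\tau=(x_t,j_t)_{t<h}$ with $x_t\in X_t$. A *scenario* $\sigma$ is a deterministic environment for the stages after $h$. It consists of a start state and, for each $t>h$, maps $[S]\to X_t$ and $[S]\times[J]\to[S]$. Let $\mathcal U_h$ contain the functions
$$u(x)=\omega(j\mid\tau,x)\cdot\mathbb E\big[R_\omega^\pm\ \big|\ \omega\text{ continues from }(\tau,x,j)\text{ in }\sigma\big],\tag{2}$$
over all $\omega\in\Omega$, signs, pool prefixes, actions, and scenarios. They take values in $[-1,2]$, and
$$|\mathcal U_h|\le2|\Omega|JS\,\big((n+1)^{S+1}JS^{SJ}\big)^H.$$
They do not depend on the stage-$h$ pool.

**Candidates.** A candidate model has $S$ latent states, an initial law $\hat d_1$, transitions $\hat T_h$, and emissions $\hat O_h$ supported on $X_h$. It also has signed decoders $\hat\lambda_h(x,s)=L_h(\phi_h(x),s)$, where $\phi_h\in\Phi$ and $\|L_h\|_\infty\le\kappa$. Both $\hat\lambda_{H+1}$ and $\hat T_H(\cdot\mid s,j)$ equal the first basis vector.

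A candidate is *consistent* at tolerance $\xi$ if $\|\widehat{\mathbb E}_1\hat\lambda_1(x_1,\cdot)-\hat d_1\|_\infty\le\xi$ and
$$\Big\|\widehat{\mathbb E}_h\Big[w\Big(J\mathbf 1\{j_h=j\}u(x_h)\hat\lambda_{h+1}(x_{h+1},\cdot)-\sum_s\hat\lambda_h(x_h,s)\hat O_h(u\mid s)\hat T_h(\cdot\mid s,j)\Big)\Big]\Big\|_\infty\le\xi\tag{3}$$
for every $h$, instrument $w$, test $u\in\mathcal U_h$, and action $j$. Write $\hat V^\pm(\omega)$ for the mean of $R_\omega^\pm$ in the candidate.

**Algorithm 1: Evaluation with sample-supported models**

1. Start with a library $\Psi$ containing any one member of $\Omega$.
2. Draw fresh windows from $\Psi$, and form the pools and tests.
3. For each $\omega$, let $I(\omega)=[\inf\hat V^-(\omega),\ \sup\hat V^+(\omega)]$, with both extremes taken over consistent candidates.
4. If some $I(\omega)$ is longer than $\varepsilon$, add that $\omega$ to $\Psi$ and go to step 2. Otherwise return the intervals.

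**Theorem 2 (Uniform evaluation).** *Assume common emissions and a finite $\kappa$-weak class $\Phi$. Let $\Omega$ be any finite class of history-dependent policies with known payoffs in $[0,1]$, and let $\varepsilon,\delta\in(0,1)$. With the parameters of Appendix A, and with probability at least $1-\delta$, Algorithm 1 returns intervals of length at most $\varepsilon$ such that $V(\omega)\in I(\omega)$ for all $\omega\in\Omega$. It uses $\widetilde O(HS)$ rounds and*
$$\widetilde O\left(\frac{H^8S^{11}J^6\kappa^4\big(\log(|\Phi||\Omega|/\delta)+HSJ\big)}{\varepsilon^2}\right)$$
*episodes.*

The proof uses a reference model that sorts the pool by its hidden states. This model is consistent and brackets every true value. By Lemma 1, all consistent models agree on the policies whose occupancies the library covers. A long interval therefore identifies an uncovered policy, and adding it doubles the coverage of some latent state. Appendix A contains the details.

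## 4 FROM EVALUATION TO NASH GUARANTEES

### 4.1 LEARNING WITHOUT A SUPPLIED COVER

**Corollary 3 (Agnostic learning).** *Assume common emissions and a finite $\kappa$-weak class. Each task below can be solved with probability $1-\delta$ using $\widetilde O(\mathrm{poly}(S,J,H,\kappa)\,L/\varepsilon^2)$ episodes.*

*(a) Find an $\varepsilon$-optimal member of a finite class $\Omega$. Here $L=\log(|\Phi||\Omega|/\delta)$.*

*(b) Find a mixed $\varepsilon$-Nash equilibrium among $m$ players with known payoffs in $[0,1]$, where player $i$ is restricted to a finite class $\Pi_i$ of history-dependent policies. Here $L=\log(m|\Phi|/\delta)+\sum_i\log|\Pi_i|$.*

*(c) For one agent with known rewards $r_h\in[0,1]$, come within $\varepsilon$ of every policy that has unlimited memory and reads each stage through a fixed member of $\Phi$. Here $L=\log(|\Phi|/\delta)$.*

These guarantees hold even if the best candidate is wrong 49% of the time in every state. The next result allows deviations that decode perfectly.

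**Corollary 4 (Unrestricted Nash gap).** *In a zero-sum Block game with a finite $\eta$-accurate class and known $\eta<1/2$, a Markov product pair with*
$$\mathrm{Gap}(\hat\pi,\hat\nu)\le4H^2\eta+\varepsilon$$
*can be learned with probability $1-\delta$ from $\widetilde O\big(\mathrm{poly}(S,J,H,(1-2\eta)^{-1})\log(|\Phi|/\delta)/\varepsilon^2\big)$ episodes.*

### 4.2 A POLYNOMIAL-TIME CONVERSION OF A SUPPLIED COVER

Now adopt the input of Anonymous (2026). At each stage we have a library $\Psi_h$ of at most $M$ policies with
$$\max_{\psi\in\Psi_h}d_h^\psi(z)\ge v_h(z)-\zeta,\qquad v_h(z)=\sup_\omega d_h^\omega(z),$$
where the supremum is over all policies. Stage-$h$ windows use $\Psi_{h-1}$.

Set $\hat Q_H=r_H$ and work backward. Let $\hat V_h(x)$ and $(\hat\pi_h,\hat\nu_h)$ be the value and a saddle point of the matrix $\hat Q_h(x,\cdot,\cdot)$. At stage $h<H$, draw fresh windows with labels $Y=\hat V_{h+1}(x_{h+1})/(H-h)\in[0,1]$.

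For each $\phi\in\Phi$, minimize $t\in[0,1]$ over a table $g\in[0,1]^{S\times J}$ and correction tables $B_{\phi'}$, subject to
$$\sum_{y,y'}\max_j|B_{\phi'}(\ell;y,y',j)|\le t,\tag{4}$$
$$\Big|\widehat{\mathbb E}_h\Big[w\Big(\mathbf 1\{\phi(x_h)=y,\phi'(x_h)=y'\}\big(g(y,j)-J\mathbf 1\{j_h=j\}Y\big)-B_{\phi'}(\phi(x_h);y,y',j)\Big)\Big]\Big|\le\xi.\tag{5}$$
The constraints range over $\phi'\in\Phi$, labels $\ell,y,y'$, actions $j$, and instruments $w$. This is a linear program. Take the solution $(\hat\phi,\hat g)$ with the smallest $t$, and set
$$\hat Q_h(x,j)=r_h(x,j)+(H-h)\,\hat g(\hat\phi(x),j).$$

**Theorem 5 (Cover-to-Nash conversion under misspecification).** *Consider a zero-sum Block game with a finite $\eta$-accurate class, $\eta\le1/4$, and supplied covers with $\zeta\le\varepsilon/(8SH^2)$. Set $\xi=\varepsilon/(16H^2MJS^4)$ and use $O\big((J+S)^2\xi^{-2}\log(HSJ|\Phi|/\delta)\big)$ windows per stage. With probability at least $1-\delta$,*
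$$\mathrm{Gap}(\hat\pi,\hat\nu)\le4H^2\eta+\varepsilon.$$
*The procedure does not need to know $\eta$. Apart from policy, reward, and decoder queries, its running time is polynomial in $H,M,|\Phi|,S,J,1/\varepsilon,\log(1/\delta)$ and the input precision.*

The correction tables are what prevent amplification. They absorb the decoding bias into a function that is $O(\eta)$ at every observation, and hence under every roll-in. Only the sampling error passes through a change of measure.

## 5 SHARPNESS OF THE THRESHOLD AND THE ERROR TERM

**Proposition 6 (Lower bounds).** *The following hold for families of single-agent Block models with $S=3$, $J=2$, and $|\Phi|=1$, for learners without a supplied cover.*

*(a) Let $H\ge2$ and $p\in(0,1]$. There is a family in which the decoder errs with probability at most $1/2$ in each state, and at most $p/2$ at each stage under every policy. Every learner using fewer than $2^{H-2}$ episodes is, on some member, more than $p/4$ worse in expectation than the best of $2^{H-1}$ open-loop policies.*

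*(b) Let $H\ge2$ and $0<\eta\le1/H$, and fix any episode budget. There is an $\eta$-accurate family on which every learner has worst-case expected suboptimality at least $H(H-1)\eta/5$.*

Part (a) also shows that small average error cannot replace the per-state condition in Theorem 2. With a trivial opponent, suboptimality equals the Nash gap. Part (b) therefore matches Corollary 4 up to a constant.

## 6 RELATED WORK

**Block models and misspecification.** The policy-cover algorithms of Misra et al. (2020) and Rohatgi & Foster (2025) assume a realizable representation. So do the game algorithms of Ni et al. (2023) and Anonymous (2026). Jin et al. (2022) allow sup-norm misspecification in games, multiplied by the square root of a dimension. Amortila et al. (2024) remove such amplification in regression and single-agent learning. A misdecoded observation can cause constant sup-norm error, so neither result covers our setting.

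**Agnostic learning.** Without decoder information, agnostic learning with rich observations can be exponentially hard (Sekhari et al., 2021). Proposition 6(a) uses the standard lock behind such bounds (Krishnamurthy et al., 2016). Krishnamurthy et al. (2025) construct a *policy emulator* on sampled observations, using local simulation and an exploratory reset distribution. Our sample-supported models follow that idea. They use ordinary episodes and a weak decoder, and they handle policies with memory.

**Partial observability.** The closest result is that of Uehara et al. (2022), who compete with finite-memory policies given a class of value link functions. An invertible confusion matrix supplies those functions, so the memoryless single-agent case of Corollary 3(a) follows from their framework. Their bounds grow exponentially with the memory length.

Polynomial guarantees for full-history policies in revealing models have used a small observation alphabet or a realizable model class (Jin et al., 2020; Liu et al., 2022; 2023). Theorem 2 needs neither. Zhang & Jiang (2025) prove hardness for off-policy evaluators that query a history-dependent policy only on observed histories. Our tests query it on spliced histories.

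**Borrowed tools.** Constraining all candidate events comes from Anonymous (2026). Equation (3) is an observable-operator identity (Hsu et al., 2012; Jin et al., 2020). Unbiased label correction appears in Natarajan et al. (2013), proxy instruments in Miao et al. (2018), and deterministic scenarios in Ng & Jordan (2000). The comparison of decoder pairs in (5) follows minimum-distance estimation (Yatracos, 1985).

## 7 CONCLUSION

Under common emissions, a decoder class supports sample-efficient agnostic learning whenever, at each stage, one member has a well-conditioned confusion matrix. Decoder accuracy matters only for comparison with policies that see more than the class does. In zero-sum Block games, per-state error $\eta<1/2$ makes that comparison cost at most $4H^2\eta$, whatever the numbers of states and actions.

## A PROOF OF THEOREM 2

### A.1 PARAMETERS AND CONCENTRATION

Let $\beta$ be the largest power of $1/2$ such that
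$$500H^2MJ^3S^4\kappa^2\beta\le\varepsilon,\qquad M=1+HS\lceil\log_2(2/\beta)\rceil .$$
Set $\xi=23JS\kappa\beta$. For a large absolute constant $c$, let $n$ be the least positive integer with $n\ge\Lambda/\beta^2$, where
$$\Lambda=c\big[\log(|\Phi||\Omega|M/\delta)+HSJ\log(2nHSJ)\big].$$
Stop the algorithm after $M$ rounds in any case, so that $|\Psi|\le M$ whenever data are drawn.

Fix a round and condition on its library. Let $\rho_h$ be the law of $z_h$ in a stage-$h$ window. Because the preceding action is uniform, $\mu_h\le J\rho_h$. We use three events.

**Moments.** The tests are independent of the windows defining $\widehat{\mathbb E}_h$. By Hoeffding's inequality, the empirical means of
$$w\,\mathbf 1\{j_h=j\}\,u(x_h)\,\mathbf 1\{\phi(x_{h+1})=y\}\qquad\text{and}\qquad w\,\mathbf 1\{\phi(x_h)=y\}$$
have errors at most $3\beta$ and $\beta$, respectively. At $h=H$ the factor involving $x_{h+1}$ is dropped. Each coordinate of a consistency condition combines at most $S$ means of each kind, with coefficients bounded by $J\kappa$ and $2\kappa$. Thus, simultaneously for all candidates,
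$$\text{replacing }\widehat{\mathbb E}_h\text{ by }\mathbb E_h\text{ changes each condition by at most }5JS\kappa\beta.\tag{6}$$

**Counts.** Let $N_h(z)$ be the number of stage-$h$ pool samples with hidden state $z$. Put
$$e_h(z)=\min\{1,\sqrt{\Lambda/N_h(z)}\},$$
with value 1 when $N_h(z)=0$. If $n\rho_h(z)\ge8\Lambda$, a Chernoff bound gives $N_h(z)\ge n\rho_h(z)/2$. Whether or not this condition holds, we obtain $\rho_h(z)e_h(z)\le\sqrt{8\Lambda\rho_h(z)/n}\le3\beta$. Hence
$$\sum_z\rho_h(z)e_h(z)\le3S\beta.\tag{7}$$

**Emissions.** Let $\bar O_h(\cdot\mid z)$ be the empirical law of those $N_h(z)$ samples, or $O_h(\cdot\mid z)$ if there are none. Define
$$O_h^\circ(\cdot\mid z)=(1-e_h(z))\,\bar O_h(\cdot\mid z)+e_h(z)\,\delta_\bot .$$
This law is supported on $X_h$.

Condition on the hidden states of all pool samples and on the pools at the other stages. The stage-$h$ samples are then independent draws from their emissions. Let $f$ be fixed by this conditioning and take values in an interval of length $\ell$. Hoeffding's inequality gives the first bound below, and the second follows from it:
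$$|\bar O_h(f\mid z)-O_h(f\mid z)|\le\ell e_h(z),\qquad|O_h^\circ(f\mid z)-O_h(f\mid z)|\le2\ell e_h(z).\tag{8}$$
We require (8) for $\mathcal U_h$ and for the two finite families named in the proof of Lemma 7.

Each individual bound fails with probability at most $2e^{-\Lambda}$. There are at most $(|\Phi||\Omega|)^2(2nHSJ)^{O(HSJ)}$ of them in a round. With probability at least $1-\delta$, all of them therefore hold in all rounds. We work on this event.

### A.2 THE REFERENCE MODEL

The *reference model* is the candidate $(d_1,T,O^\circ,\lambda^\circ)$, with $\lambda^\circ$ as in (1). A superscript $\circ$ marks its probabilities and values. Define
$$E(\omega)=\sum_{h,z}d_h^\omega(z)e_h(z).$$

**Lemma 7.** *For every $\omega\in\Omega$:*

*(a) $V^{\circ,-}(\omega)\le V(\omega)\le V^{\circ,+}(\omega)$.*

*(b) $\Pr^\circ_\omega(\bot\text{ appears})\le2E(\omega)$, and $\Pr^\circ_\omega(z_h=z)\le d_h^\omega(z)+2E(\omega)$ for all $h,z$.*

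*(c) The reference model is consistent.*

*Proof.* (a) Let $V_h(\tau,z)$ be the true expected payoff when $\omega$ continues from prefix $\tau$ and hidden state $z$. For a pool prefix without $\bot$, put
$$f(x)=\sum_{j,z'}\omega(j\mid\tau,x)\,T_h(z'\mid z,j)\,V_{h+1}((\tau,x,j),z')\in[0,1].$$
These functions form the first family. They involve only earlier pools, and $O_h(f\mid z)=V_h(\tau,z)$.

We show $V_h^{\circ,+}\ge V_h$ on such prefixes by backward induction. Equality holds at $H+1$. With $e=e_h(z)$, the induction hypothesis and (8) give
$$V_h^{\circ,+}(\tau,z)\ge(1-e)\bar O_h(f\mid z)+2e\ge\bar O_h(f\mid z)+e\ge V_h(\tau,z).$$
In the same way, $V_h^{\circ,-}(\tau,z)\le(1-e)\bar O_h(f\mid z)-e\le V_h(\tau,z)$.

(b) Let $F$ be the indicator that $\bot$ appears, or that $z_h=z$. Hybrid $t$ uses true emissions before stage $t$ and reference emissions from stage $t$ onward. Let $f_{t,s}(x)$ be the mean of $F$ in this hybrid, given $z_t=s$ and with $x_t$ set to $x$. These functions form the second family, and they involve only later pools.

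The means of $F$ in hybrids $t$ and $t+1$ differ by
$$\sum_sd_t^\omega(s)\big[O_t^\circ(f_{t,s}\mid s)-O_t(f_{t,s}\mid s)\big].$$
Apply (8) with $\ell=1$ and sum over $t$. The symbol $\bot$ never appears in the true model.

(c) Given $z_h=z$, the variables $(x_h,j_h,x_{h+1})$ are independent of $w$. By (1), the vector multiplying $w$ in (3) has conditional mean
$$\big[O_h(u\mid z)-O_h^\circ(u\mid z)\big]\,T_h(\cdot\mid z,j).$$
Its norm is at most $6e_h(z)$. By (6) and (7), the left side of (3) is at most $18S\beta+5JS\kappa\beta\le\xi$. The initial condition holds exactly in the population, so (6) covers it too. ∎

### A.3 CONSISTENT MODELS AGREE ON COVERED POLICIES

Call $\omega$ *covered* if
$$d_h^\omega(z)\le2\max_{\psi\in\Psi}d_h^\psi(z)+\beta\qquad\text{for all }h,z.$$
A covered policy has $d_h^\omega\le2M\mu_h+\beta\le2MJ\rho_h+\beta$. By (7), $E(\omega)\le7HMJS\beta$. Lemma 7(b) then yields
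$$\Pr\nolimits^\circ_\omega(z_h=z)\le2M\mu_h(z)+15HMJS\beta,\qquad V^{\circ,+}(\omega)-V^{\circ,-}(\omega)\le42HMJS\beta.\tag{9}$$

**Lemma 8.** *If $\omega$ is covered, every consistent candidate satisfies*
$$|\hat V^\pm(\omega)-V^{\circ,\pm}(\omega)|\le152H^2MJ^3S^4\kappa^2\beta .$$

*Proof.* Fix a sign. Let $\hat V_h(\tau,s)\in[-1,2]$ be the candidate's continuation value, which is defined for every prefix. Put
$$D_h(z,s)=O_h(\hat\lambda_h(\cdot,s)\mid z),\qquad G_h(\tau,z)=\sum_sD_h(z,s)\hat V_h(\tau,s),$$
with $D_{H+1}(1,\cdot)$ the first basis vector. Then $\|D_h\|_\infty\le\kappa$, $|G_h|\le2\kappa$, and $G_{H+1}=R_\omega^\pm$.

For a pool prefix $\tau$, define the residual along the reference model:
$$\Delta_h(\tau,z)=\mathbb E^\circ_\omega\big[G_{h+1}((\tau,x_h,j_h),z_{h+1})\mid\tau,\ z_h=z\big]-G_h(\tau,z).$$
It satisfies $|\Delta_h|\le4\kappa$.

*Step 1: the residual is tested.* Let
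$$u_{j,s'}(x)=\omega(j\mid\tau,x)\,\hat V_{h+1}((\tau,x,j),s').$$
Draw a random scenario with start state $s'$ as follows. Independently sample one candidate emission for each later stage and state, and one candidate successor for each later stage, state, and action. A trajectory visits each stage once, so this scenario reproduces the candidate's law. Its distribution does not depend on $x$. Hence $u_{j,s'}$ is a convex combination of members of $\mathcal U_h$. The expression in (3) is linear in $u$, so (3) and (6) apply to $u_{j,s'}$.

Expanding the two terms of the residual gives
$$\Delta_h(\tau,z)=\sum_{j,s'}\Big[O_h^\circ(u_{j,s'}\mid z)\sum_{z'}T_h(z'\mid z,j)D_{h+1}(z',s')-\sum_sD_h(z,s)\hat O_h(u_{j,s'}\mid s)\hat T_h(s'\mid s,j)\Big].$$
By (8), replacing $O_h^\circ$ with $O_h$ changes this sum by at most $6J\kappa e_h(z)$. After the replacement, bracket $(j,s')$ is the conditional mean, given $z_h=z$, of coordinate $s'$ of the vector multiplying $w$ in (3), with test $u_{j,s'}$. Each bracket's instrument moments are thus at most $\xi+5JS\kappa\beta=28JS\kappa\beta$ in magnitude. Using (7), every instrument and pool prefix satisfy
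$$|\mathbb E_h[w\Delta_h(\tau,z_h)]|\le28J^2S^2\kappa\beta+18JS\kappa\beta\le\alpha:=46J^2S^2\kappa\beta.\tag{10}$$

*Step 2: the residuals telescope.* Every prefix $\tau_{h-1}$ generated by the reference model is a pool prefix, and
$$V^{\circ,\pm}(\omega)-\sum_zd_1(z)G_1(\emptyset,z)=\sum_{h=1}^H\mathbb E^\circ_\omega\Delta_h(\tau_{h-1},z_h).$$
For $h\ge2$, condition on $\tau_{h-1}$ and $z_{h-1}=z$. Then $z_h\sim T_{h-1}(\cdot\mid z,j_{h-1})$. By Lemma 1 and (10), the conditional mean of $\Delta_h$ has magnitude at most
$$\min\{4\kappa,\ JS\kappa\alpha/\mu_{h-1}(z)\}.$$
Summing over $z$ with (9) gives
$$|\mathbb E^\circ_\omega\Delta_h|\le2MJS^2\kappa\alpha+60HMJS^2\kappa\beta\le152HMJ^3S^4\kappa^2\beta .$$
For $h=1$, (10) bounds the term by $\alpha$. The initial consistency condition and (6) give
$$\Big|\sum_zd_1(z)G_1(\emptyset,z)-\hat V^\pm(\omega)\Big|\le56JS^2\kappa\beta .$$
These last two errors together also obey the per-stage bound. Summing over the $H$ stages proves the lemma. ∎

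### A.4 TERMINATION AND SAMPLE ACCOUNTING

By Lemma 7(a) and (c), $V(\omega)\in I(\omega)$ for every policy in every round. By (9) and Lemma 8, the interval of a covered policy has length at most
$$(42+2\cdot152)H^2MJ^3S^4\kappa^2\beta\le\varepsilon.$$
Every added policy is therefore uncovered.

Adding an uncovered policy at least doubles $\beta+\max_{\psi\in\Psi}d_h^\psi(z)$ for some $(h,z)$. Each of these $HS$ quantities is nondecreasing and lies in $[\beta,2]$. There are thus at most $M-1$ additions, and the algorithm returns within $M$ rounds.

It uses at most $2HMn$ episodes. Substituting $M=\widetilde O(HS)$ and $\beta^{-1}=\widetilde O(H^3J^3S^5\kappa^2/\varepsilon)$ gives the stated bound. ∎

## B PROOFS OF THE LEARNING GUARANTEES

### B.1 PROOF OF COROLLARY 3

For (a), evaluate $\Omega$ to accuracy $\varepsilon/2$ and choose the best estimate. For (b), let $\Omega$ contain one copy of each policy profile for each player's payoff. Any Nash equilibrium of the game estimated to accuracy $\varepsilon/2$ is an $\varepsilon$-Nash equilibrium of the restricted game.

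For (c), fix $(\phi_h)\in\Phi^H$. The value of a policy that sees only these labels is determined by $d_1$, $T$, the confusion matrices of the $\phi_h$, and the mean rewards given $(z,y,j)$. Round each distribution within total variation $\gamma$, and each mean reward within $\gamma$. A coupling of the $2H$ random draws shows that every such value changes by at most $3H^2\gamma$.

Let $\Omega$ contain one optimal label policy for each decoder sequence and each rounded model. Then
$$\log|\Omega|=O\big(H\log|\Phi|+HS^2J\log(S/\gamma)\big),$$
and $\Omega$ contains a policy within $6H^2\gamma$ of the benchmark. Take $\gamma=\varepsilon/(12H^2)$ and apply (a) with payoff $\sum_hr_h/H$ and accuracy $\varepsilon/(2H)$. ∎

### B.2 PROOF OF COROLLARY 4

Consider sequences $q=(\phi_h,g_h)_h$, where $\phi_h\in\Phi$ and $g_h$ is an $S\times J$ table on a $\gamma$-grid of $[0,H]$. Each defines matrices
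$$Q^q_h(x)=r_h(x,\cdot,\cdot)+g_h(\phi_h(x),\cdot,\cdot).$$
Let $\pi_q$ play a maximin strategy of $Q_h^q(x)$. Let $\nu_{q,q'}$ play a minimizing reply to $\pi_q$ in $Q_h^{q'}(x)$. Fix measurable tie-breaking rules. The class of pairs $(\pi_q,\nu_{q,q'})$ has logarithmic size $O(H\log|\Phi|+HSJ\log(H/\gamma))$.

Put $b=\eta H(H+1)/2+2H\gamma$ and $\underline V(\pi)=\inf_\nu V^{\pi,\nu}$. We claim that
$$\min_{q'}V^{\pi_q,\nu_{q,q'}}\le\underline V(\pi_q)+b\quad\text{for all }q,\qquad\max_q\underline V(\pi_q)\ge V^\star-b,\tag{11}$$
where $V^\star$ is the value of the game.

In a Block game, the best-response $Q$-function against a Markov policy is $r_h$ plus a function of $(z,j)$. Let $q'$ use $\phi_h^\circ$ and the rounding of that function. At a correctly decoded observation, $\nu_{q,q'}$ loses at most $2\gamma$ in one step. At any other observation it loses at most $H-h+1$. Under every policy, the second case has probability at most $\eta$ at each stage. Telescoping proves the first inequality. The same argument with the Nash $Q$-function, against an arbitrary opponent, proves the second.

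Use Theorem 2 to estimate the total reward of every pair within $\varepsilon/8$. Let $\hat\pi$ maximize the estimated minimum over $q'$. By (11),
$$\underline V(\hat\pi)\ge V^\star-2b-\varepsilon/4.$$
Repeat for the minimizer, splitting the failure probability between the two runs. With $\gamma=\varepsilon/(16H)$, the gap is at most
$$4b+\varepsilon/2=2H(H+1)\eta+\varepsilon\le4H^2\eta+\varepsilon.\qquad∎$$

### B.3 PROOF OF THEOREM 5

Here we may take $\kappa=2$. Fix $h<H$ and condition on the later fits. Put
$$G(z,j)=\mathbb E[Y\mid z_h=z,\ j_h=j]\in[0,1].$$

**Concentration.** With the stated sample size, Hoeffding's inequality estimates all means of
$$w\,\mathbf 1\{\phi(x_h)=y,\phi'(x_h)=y'\}\qquad\text{and}\qquad w\,\mathbf 1\{\phi(x_h)=y,\phi'(x_h)=y',j_h=j\}\,Y$$
within $\xi/(1+J+S)$, except with probability $\delta/H$. Feasible tables satisfy $|g|,|B|\le1$. The empirical and population versions of (5) therefore differ by at most $\xi$.

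**Feasibility.** Take $\phi=\phi_h^\circ$ and $g=G$. Given $z_h=z$, the first term multiplying $w$ in (5) has mean
$$m_{\phi'}(z;y,y',j)=O_h(\{\phi_h^\circ=y,\phi'=y'\}\mid z)\,\big(G(y,j)-G(z,j)\big).$$
This vanishes when $y=z$. Hence $\sum_{y,y'}\max_j|m_{\phi'}(z;y,y',j)|\le\eta$. Choose
$$B_{\phi'}(\ell;\cdot)=\sum_zC_h^{-1}(\ell,z)\,m_{\phi'}(z;\cdot).$$
By (1), the population expression in (5) is zero. Constraint (4) holds with $t=2\eta$. The selected solution $(\hat\phi,\hat g,\hat B,\hat t)$ thus has $\hat t\le2\eta$.

**Accuracy.** For each label pair, let $j_{yy'}$ maximize $|\hat g(y,j)-G(y',j)|$, and let $s_{yy'}$ be the sign of that difference. Define
$$f(z)=\sum_{y,y'}s_{yy'}\,O_h(\{\hat\phi=y,\phi_h^\circ=y'\}\mid z)\,\big(\hat g(y,j_{yy'})-G(z,j_{yy'})\big),$$
$$k(z)=\mathbb E_{x\sim O_h(\cdot\mid z)}\sum_{y,y'}s_{yy'}\,\hat B_{\phi_h^\circ}(\hat\phi(x);y,y',j_{yy'}).$$
By (4), $|k|\le2\eta$.

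The function $f(z)$ is the emission mean of a quantity in $[-1,1]$. That quantity equals $\max_j|\hat g(\hat\phi(x),j)-G(z,j)|$ whenever $\phi_h^\circ(x)=z$. With $\Delta=f-k$, it follows that
$$\mathrm{err}_h(z):=\mathbb E_{x\sim O_h(\cdot\mid z)}\max_j|\hat g(\hat\phi(x),j)-G(z,j)|\le f(z)+2\eta\le4\eta+\Delta(z).$$
We have $|\Delta|\le2$. Summing $S^2$ signed instances of (5) gives $|\mathbb E_h[w\Delta(z_h)]|\le2S^2\xi$ for every instrument.

Take any policy $\omega$ and $h\ge2$. The states with $v_{h-1}(z)<2\zeta$ have total mass at most $2S\zeta$. Every other state satisfies $d_{h-1}^\omega(z)\le2M\mu_{h-1}(z)$. Lemma 1 therefore gives
$$\mathbb E_\omega\,\mathrm{err}_h(z_h)\le4\eta+4S\zeta+8MJS^4\xi\le4\eta+\varepsilon/H^2.\tag{12}$$
For $h=1$, the instrument $w=1$ gives (12) directly.

**Nash gap.** We use the standard backward certificate, which is also Theorem 3 of Anonymous (2026). Since $\hat\pi_h$ secures $\hat V_h$ in $\hat Q_h$, every opponent $\nu$ satisfies
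$$\mathbb E\hat V_1(x_1)-V^{\hat\pi,\nu}\le\sum_h\mathbb E_{\hat\pi,\nu}\big[\hat Q_h(x_h,j_h)-r_h(x_h,j_h)-\hat V_{h+1}(x_{h+1})\big]\le\sum_{h<H}(H-h)\,\mathbb E_{\hat\pi,\nu}\,\mathrm{err}_h(z_h),$$
where $\hat V_{H+1}=0$. The symmetric bound holds for $\hat\nu$. Add the two bounds, apply (12), and use $2\sum_h(H-h)\le H^2$.

Each stage solves $|\Phi|$ linear programs of size polynomial in $|\Phi|,S,J$, together with one matrix game per sampled successor. This gives the running time. ∎

## C PROOF OF PROPOSITION 6

**Reduction to labels.** We describe processes that emit only a label $y\in[3]$, and first explain how to make them Block models. At each stage, split $[N]$ uniformly at random into three equal parts. State $z$ emits $(y,i)$, where the tag $i$ is uniform in part $z$. The only candidate decoder is $(y,i)\mapsto y$.

Consider $n$ training episodes and one evaluation episode. Given the past and the current hidden state, a tag repeats an earlier tag with probability at most $3(n+1)/N$. Otherwise it is uniform among the unseen tags, by symmetry. The interaction is thus within total variation $3H(n+1)^2/N$ of one with independent uniform tags. Taking $N$ large, it suffices to bound learners that see only labels, up to an arbitrarily small error.

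**Part (a).** The states are good, bad, and idle. The process starts good with probability $p$ and idle otherwise. Bad and idle are absorbing. Good remains good at stage $h$ exactly when the action is $\theta_h$, and otherwise becomes bad. The string $\theta$ is uniform in $\{0,1\}^{H-1}$.

Before stage $H$, good and bad each emit the label good or bad by a fair coin. Idle states and all final states are labelled correctly. The payoff indicates a final label of good, so the open-loop policy $\theta$ earns $p$.

Until the learner plays $\theta$ in a non-idle episode, its transcript agrees with that of a process in which no string succeeds. That transcript is independent of $\theta$. The expected evaluation payoff is therefore at most $p(n+1)2^{-(H-1)}$, which is at most $p/2$ when $n<2^{H-2}$. The reduction gives the claim.

**Part (b).** The states are $0$, $1$, and dead. The process starts at a uniform bit. If the action equals the current bit, the next state is a fresh uniform bit. Otherwise it is dead, which is absorbing. Each bit's label is flipped with probability $\eta$, and dead is labelled correctly. A stage pays 1 unless its label is dead.

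A policy using the true decoder earns $H$. A label policy is alive at stage $h$ with probability at most $(1-\eta)^{h-1}$. Since $\eta\le1/H$, its loss is at least
$$\sum_{h=1}^H\big(1-(1-\eta)^{h-1}\big)\ge\sum_{h=1}^H\frac{(h-1)\eta}2=\frac{H(H-1)\eta}4 .$$
The reduction gives the claim for sufficiently large $N$. ∎

## D LIMITATIONS

**Assumptions.** The latent dynamics and common emissions are exact; only the decoder class is misspecified. The confusion condition applies to every latent state. Algorithm 1 needs a valid bound $\kappa$, and its intervals can be wrong if that bound fails.

**Costs.** The polynomial exponents are not optimized. The sample bounds depend on the joint action count, which grows exponentially with the number of players. Algorithm 1 searches over models and policies and is not computationally efficient. Theorem 5 enumerates $\Phi$ and requires a supplied cover. We do not know whether its guarantee is attainable in polynomial time without one.
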